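# Certified Equality of Opportunity: Complete Identification and Optimal Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

The counterfactual error rates of Zhang and Bareinboim split a violation of equalized odds into direct, indirect and spurious parts. These parts are usually not identifiable, and the standard remedy is to discard features until they are. But a classifier is chosen after seeing the data, so it can be designed to cancel whatever the data leave undetermined. We characterize exactly when this succeeds. For every causal diagram on finite variables, with arbitrary unobserved confounding, a single linear rule is complete for identifying counterfactual expectations *at the observed distribution*. We assume only that this distribution can be generated by mechanisms with some independent noise. Consequently, the most accurate classifier whose counterfactual error rates vanish in every causal model consistent with the data solves a linear program of size polynomial in the probability table. In contrast, the problem is coNP-hard on a five-node diagram if zero is replaced by any fixed tolerance below 1/4. In the standard prediction model, explainability reduces to a conditional form of equal opportunity. Certified classifiers there can be almost perfect when every purely graphical method is at chance on one group.

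## 1 Introduction

An unequal error rate shows that a classifier treats two groups differently, but not why [9]. Zhang and Bareinboim [22] addressed this by decomposing the disparity into counterfactual direct, indirect and spurious error rates. They called a classifier *counterfactually explainable* if its features satisfy a graphical condition under which these rates can be estimated. They then learned fair classifiers by searching for such features.

The COMPAS example shows the cost. Race $X$ affects prior convictions $W$, which affect recidivism $Y$. The indirect error rate relates a person's convictions under one value of $X$ to their recidivism under another, and no dataset records both. So $W$ is discarded, together with any feature $D$ downstream of it, however informative $D$ is about $Y$.

Is this loss necessary? More generally, what is the best classifier whose fairness can be proved from the data and the diagram?

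Complete algorithms for counterfactual identification [16, 2, 13] do not answer this. They ask whether a counterfactual probability is determined for *all* observed distributions. We need to know which *averages* of such probabilities are determined by the *one* distribution at hand. Sharp bounds can be written as polynomial programs [23, 4] or approached by fitting neural models [20]. These optimizations are non-convex, and the polynomial programs are exponentially large in the probability table. Existing learning methods instead restrict the features [11, 22], impose fairness in a chosen list of models [15], or constrain bounds on the unfairness [18].

We answer the question for arbitrary diagrams on finite variables. Specifically:

1. We determine which counterfactual moments remain free once the data are fixed (Thm. 1). This gives a complete and efficient test of identification at a given distribution (Alg. 1, Thm. 2).
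2. We characterize all classifiers whose error rates are determined by the data (Thms. 3-4).
3. We compute the optimal certified classifier (Alg. 2, Thm. 5), and show that allowing a positive tolerance makes this task intractable (Thm. 6).

## 2 Preliminaries and Notations

Let $G$ be an acyclic causal diagram over $\mathbf V$, with directed and bi-directed edges. Each $V\in\mathbf V$ takes values in $\{0,\dots,d_V-1\}$, where $d_V\ge2$. Let $N=\prod_V d_V$ be the size of the table $P(\mathbf v)$. For a configuration $\mathbf v$, write $v_V$ for the value of $V$ and $pa_V(\mathbf v)$ for the values of its parents.

A structural causal model (SCM) [12] is *compatible* with $G$ if each variable is a function of its parents and of mutually independent exogenous variables, and two variables share an exogenous variable only when joined by a bi-directed edge. Let $\mathcal M(P)$ be the set of compatible SCMs inducing $P$. Throughout, $P$ is strictly positive and $\mathcal M(P)\neq\emptyset$.

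The exogenous variables determine, for each $V$, a *response function* $R_V$ from parent values to values of $V$ [1]. Two sets of nodes are *detached* if they are disjoint and no bi-directed edge joins them. Response functions of detached sets are independent. A nonempty set is *connected* if it is connected by bi-directed edges within it. The maximal connected subsets of a set are its *c-components*.

For $S\subseteq\mathbf V$, define

$$I_{S,\mathbf v}=\prod_{V\in S}\mathbb 1\{R_V(pa_V(\mathbf v))=v_V\},\qquad Q[S](\mathbf v)=E[I_{S,\mathbf v}].$$

Then $Q[\mathbf V]=P$ and $Q[S]\ge P>0$. A *head* of $S$ is a member with no child in $S$. A set is *reachable* if it is obtained from $\mathbf V$ by repeatedly deleting a head or passing to a c-component. Connected reachable sets are *intrinsic* [14].

We use two identities of Tian and Pearl [17]. If $H$ is a head of $T$, $C$ is a c-component of $T$, and $T_1,T_2,\dots$ is a topological order of $T$, then

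$$Q[T\setminus H]=\sum_{v_H}Q[T],\qquad Q[C]=\prod_{T_i\in C}\frac{Q[\{T_1,\dots,T_i\}]}{Q[\{T_1,\dots,T_{i-1}\}]}.\tag{1}$$

Thus $Q[S]$ is computable from $P$ for every reachable $S$.

Let $X$ be the protected attribute, $Y$ the binary outcome, and $\mathbf A=\mathbf V\setminus\{X,Y\}$. A classifier is a function $f(x,\mathbf a)\in[0,1]$, the probability of predicting 1. Fix groups $x_0\ne x_1$ and an outcome $y$, and put

$$a_0=E[f(x_0,\mathbf A)\mid x_0,y],\qquad a_1=E[f(x_1,\mathbf A)\mid x_0,y],\qquad a_2=E[f(x_1,\mathbf A)\mid x_1,y],$$

$$b_M=E_M[f(x_1,\mathbf A_{x_1,y})\mid x_0,y].$$

Here $\mathbf A_{x_1,y}$ is the potential response to $do(x_1,y)$. The three rates in the explanation formula of [22, Thm. 2] are

$$ER^d=a_1-a_0,\qquad ER^i=a_1-b_M,\qquad ER^s=b_M-a_2.\tag{2}$$

The observed disparity is $a_2-a_0=ER^d-ER^i-ER^s$. Only $b_M$ depends on the choice of $M\in\mathcal M(P)$.

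## 3 Counterfactual Identification at the Observed Distribution

In this section we study arbitrary counterfactual expectations, of which $b_M$ is one. Proofs are given in Appendix A.

**Definition 1 (Identification at $P$).** A *query* is a real function $\varphi$ of the response functions. It is *identified at $P$* if $E_M[\varphi]$ is the same for all $M\in\mathcal M(P)$.

**Definition 2 (Noisy distribution).** For $0<\lambda\le1$, let $M^\lambda$ be obtained from $M$ by replacing each response function, independently with probability $\lambda$, by a uniformly random function. We call $P$ *noisy* if it is induced by $M^\lambda$ for some compatible $M$ and some $\lambda>0$.

This is a condition on $P$; the true SCM need not have this form. It holds whenever $P$ comes from a latent variable model for $G$ whose tables $P(v\mid pa,\mathbf u)$ are bounded away from zero, since a uniform component can then be split off each table. Without bi-directed edges, it holds for every positive $P$ in the model. In general, every distribution in the model is a limit of noisy ones. No faithfulness is assumed.

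One family of queries is evidently identified. If $S$ is intrinsic and $\beta$ depends only on the responses of a set detached from $S$, then

$$E_M\big[(I_{S,\mathbf v}-Q[S](\mathbf v))\,\beta\big]=0\quad\text{for all }M\in\mathcal M(P).\tag{3}$$

We will show that Eq. 3 accounts for everything that is identified. To apply it systematically, we choose a basis.

A *slot* is a pair $(V,p)$, where $p$ is a configuration of the parents of $V$. A *monomial* is a product of indicators $\mathbb 1\{R_V(p)=a\}$ on distinct slots, with every $a\ne0$. The empty product is $1$. Since

$$\mathbb 1\{R_V(p)=0\}=1-\sum_{a\neq0}\mathbb 1\{R_V(p)=a\},\tag{4}$$

the monomials form a basis of the space of queries.

The *support* of a monomial is the set of nodes it involves. A monomial is *connected* if its support is. Splitting the support into c-components factors any monomial into connected monomials, called its *components*.

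**Definition 3 (Pivots and free monomials).** Let $S$ be intrinsic, and let $\mathbf v$ be nonzero on every head of $S$. The associated *pivot* is

$$\pi=\prod_{V\in S}\mathbb 1\{R_V(pa_V(\mathbf v))=\max(v_V,1)\}.$$

Write $I_\pi=I_{S,\mathbf v}$ and $q_\pi=Q[S](\mathbf v)$, and let $s_\pi=\pm1$ be the coefficient of $\pi$ in $I_\pi$. A connected monomial that is not a pivot is *free*. A monomial is *standard* if all its components are free.

Lem. 1 shows that $I_\pi$, $q_\pi$ and $s_\pi$ depend only on $\pi$. Alg. 1 uses Eq. 3 to eliminate the pivots.

> **Algorithm 1: Reduce**
>
> **Input:** a diagram $G$, a distribution $P$, a query $\varphi$.
>
> 1. Compute every $q_\pi$ by Eq. 1, and expand $\varphi$ in monomials.
> 2. While some monomial $\alpha$ in the expansion has a pivot component, take the first such component $\pi$ in a fixed order. Write $\alpha=\pi\beta$, and replace $\alpha$ by $\alpha-s_\pi(I_\pi-q_\pi)\beta$.
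> 3. Return the resulting combination $\sum_\alpha c_\alpha\alpha$ of standard monomials.

### 3.1 Properties of the Reduction

Our main structural result is that the data impose no equation on the remaining moments.

**Theorem 1 (Free moments).** *Let $\mathcal F$ be the set of free monomials. If $P$ is noisy, then*

$$\{(E_M[\gamma])_{\gamma\in\mathcal F}: M\in\mathcal M(P)\}$$

*has nonempty interior in $\mathbb R^{\mathcal F}$.*

Call a monomial *$k$-world* if there are configurations $\mathbf v^1,\dots,\mathbf v^k$ such that each of its slots has the form $(V,pa_V(\mathbf v^j))$. A *$k$-world query* is a linear combination of such monomials.

**Theorem 2 (Completeness).** *Let $\sum_\alpha c_\alpha\alpha$ be the output of Alg. 1 on $\varphi$, with constant term $c_1$.*

1. *For every $M\in\mathcal M(P)$, we have $|E_M[\varphi]-c_1|\le\sum_{\alpha\ne1}|c_\alpha|$.*
2. *If $P$ is noisy, the following are equivalent:*
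   - *(a) $\varphi$ is identified at $P$;*
   - *(b) $c_\alpha=0$ for every $\alpha\neq1$;*
   - *(c) $\varphi$ is a constant plus a linear combination of the queries in Eq. 3.*
3. *For a $k$-world query, the output has at most $N^{2k}$ terms and is computable in $N^{O(k)}$ arithmetic operations. For fixed $G$ and $k$ and rational inputs, it is computable in polynomial time.*

So identification at a given distribution is a problem of linear algebra, even though the set of counterfactual laws consistent with the data is generally non-convex. Conditional counterfactuals are covered too. At a noisy $P$, a ratio $E[\varphi]/E[\psi]$ whose denominator is positive on $\mathcal M(P)$ is identified with value $r$ exactly when $\varphi-r\psi$ reduces to zero.

The noise assumption cannot be weakened to positivity of $P$. Consider binary variables with $Z\to L\to W$ and $L\leftrightarrow W$. Let $Z$ be a fair bit, and let $(R_L,R_W)$ be uniform subject to $R_L(R_W(0))=0$. Then $P$ is positive, and

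$$\sum_{z}P(L=0,W=z\mid Z=z)=1.$$

In any model inducing $P$, the $z$-th summand is at most $P(R_W(0)=z)$. Both bounds must therefore be equalities. This identifies the free monomial $\mathbb 1\{R_W(0)=1\}$.

**Connections with Other Identification Results.** Connected moments as coordinates for bi-directed models are due to Drton and Richardson [3]. The numbers $q_\pi$ are a version of the nested Markov parameters of Evans and Richardson [6]. Evans [5] proved, by perturbing the uniform distribution, that latent variable models have the same dimension as nested Markov models. Our proof also uses a perturbation, but of the whole counterfactual law and at an arbitrary noisy $P$. This lets us hold $P$ fixed while moving all the free moments.

Koch and Imai [10] characterize the counterfactual losses whose risk differences are identifiable under ignorability. There, as in [16, 2, 13], identification is required for all observed distributions. Linear relaxations have also been used to obtain outer bounds [19, 21]. Thm. 2 shows that the linear constraints of Eq. 3 lose nothing for point identification.

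## 4 Characterizing Explainable Classifiers

We now replace the graphical criterion of [22] by the property it was meant to ensure.

**Definition 4 (Explainability at $P$).** A classifier is *explainable at $P$* if its three rates in Eq. 2 are the same in all $M\in\mathcal M(P)$.

We have $b_M=E_M[\varphi_f]$ for the two-world query

$$\varphi_f=\frac1{P(x_0,y)}\sum_{\mathbf a,\mathbf a'}f(x_1,\mathbf a')\,I_{\mathbf V,(x_0,y,\mathbf a)}\,I_{\mathbf A,(x_1,y,\mathbf a')}.\tag{5}$$

Let $c_\alpha(f)$ be the coefficients returned by Alg. 1 on $\varphi_f$. They are linear in $f$.

**Theorem 3.** *For every diagram and every noisy $P$, a classifier $f$ is explainable at $P$ if and only if $c_\alpha(f)=0$ for all $\alpha\neq1$. These are at most $N^4$ linear equations. When they hold, $b_M=c_1(f)$.*

For instance, take $X\to W\to Y$ and $X\to Y$, with binary $W$. The only nonconstant monomial left by Alg. 1 is $R_W(x_0)R_W(x_1)$. Its coefficient is proportional to

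$$\big(P(y\mid x_0,W{=}1)-P(y\mid x_0,W{=}0)\big)\big(f(x_1,1)-f(x_1,0)\big).$$

### 4.1 The Standard Prediction Model

In the standard prediction model of [22], $X$ and a covariate $Z$ are joined by $X\leftrightarrow Z$ or $Z\to X$. The parents of $W$ are $\{X,Z\}$, those of $Y$ are $\{X,Z,W\}$, and those of $D$ are $\{X,Z,W,Y\}$. Define

$$h_z(w)=P(y\mid x_0,z,w),\qquad g_z(w)=E[f\mid x_1,z,w,y].$$

**Theorem 4.** *In the standard prediction model, $f$ is explainable at a positive $P$ if and only if, for each $z$, at least one of $h_z$ and $g_z$ is constant.*

Suppose no $h_z$ is constant, and let $\hat Y$ denote the prediction. The condition then reads

$$\hat Y\perp\!\!\!\perp W\mid Z,\ X=x_1,\ Y=y.\tag{6}$$

The causes of a disparity are thus determined exactly when the classifier gives equal opportunity across levels of the mediator, within each stratum of group $x_1$. If there is no feature $D$, as in COMPAS, the classifier must ignore $W$ in that group. If $D$ is present, it may use both $W$ and $D$.

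## 5 Achieving Certified Counterfactual Error Rates

Fix tolerances $\epsilon_d,\epsilon_i,\epsilon_s\ge0$. A classifier is *certified* if

$$|ER^d|\le\epsilon_d,\qquad |ER^i|\le\epsilon_i,\qquad |ER^s|\le\epsilon_s\qquad\text{in every }M\in\mathcal M(P).$$

For any loss on predictions and outcomes, the risk under $P$ is linear in $f$.

> **Algorithm 2: Certified-FairLearning**
>
> **Input:** $G$, $P$, a loss, and tolerances.
>
> 1. Compute the linear forms $c_\alpha(f)$ by Alg. 1.
> 2. Minimize the risk subject to $0\le f\le1$, $c_\alpha(f)=0$ for $\alpha\ne1$, and
> $$|a_1-a_0|\le\epsilon_d,\qquad|a_1-c_1(f)|\le\epsilon_i,\qquad|c_1(f)-a_2|\le\epsilon_s.$$

**Theorem 5 (Optimal learning).** *Alg. 2 solves a linear program of size $N^{O(1)}$, in polynomial time for each fixed diagram. Its output is always explainable and certified. If $P$ is noisy, the output has minimum risk among explainable certified classifiers. If also $\min(\epsilon_i,\epsilon_s)=0$, it has minimum risk among all certified classifiers.*

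Constraints for both outcomes, or for several pairs of groups, can be imposed together. The same argument applies to any criterion given by equations $E_M[\psi_f]=0$, where each $\psi_f$ is a $k$-world query linear in $f$. This includes counterfactual fairness [11] and its path-specific versions [19].

The condition on the tolerances in the last claim is essential.

**Theorem 6 (Hardness).** *Fix rational tolerances with $0<\min(\epsilon_i,\epsilon_s)<1/4$, and let $G$ be the diagram $X\to L\leftarrow Z$, $L\to W\to Y$. Given the table of a noisy $P$, it is coNP-hard to decide whether a given classifier is certified. It is also coNP-hard to decide whether some certified classifier has misclassification probability at most $1/4$.*

### 5.1 Learning from Samples

The equations in Alg. 2 depend on $P$, but the guarantee is stable under estimation. Given $n$ independent samples, run Alg. 2 on the empirical distribution and relax every constraint except $0\le f\le1$ by $r_n=(\log n)/\sqrt n$.

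**Proposition 1.** *Fix $G$ and a noisy $P$. With probability tending to one, the resulting classifier meets the tolerances up to $O(r_n)$ in every $M\in\mathcal M(P)$. Its risk exceeds the optimum of Alg. 2 at $P$ by at most $O(r_n)$.*

## 6 Examples

**Example 1: The cost of deciding from the diagram.** In the standard prediction model, suppose $f$ is explainable at every positive $P$. This holds for any classifier admitted by a sound criterion that does not look at $P$.

Fix $z$, $w\ne w'$, $d$ and $d'$. Choose $P$ with $h_z$ nonconstant. Let the laws of $D$ given $(x_1,z,w,y)$ and $(x_1,z,w',y)$ approach point masses at $d$ and $d'$. Thm. 4 gives $f(x_1,z,w,d)=f(x_1,z,w',d')$. Hence $f$ ignores both $W$ and $D$ in group $x_1$.

Now let $X,Z,W$ be independent fair bits. Let $Y$ be $W$ flipped with probability $1/4$, and let $D$ be $W\oplus Y$ flipped with small probability $\delta>0$. Every classifier of the above kind has error $1/2$ in group $x_1$. Yet $f=w\oplus d$ has error $\delta$. Its $g_z(w)$ is a single constant, equal to $a_0=a_1=a_2$. By Eq. 9 below, all three of its counterfactual error rates are zero in every model consistent with the data.

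Explainability here does not rely on symmetry. Suppose a classifier has false positive and false negative rates at most $\delta$ in every cell $(x_1,z,w)$. Adding random positive predictions raises each false positive rate to exactly $\delta$. This enforces Eq. 6 for $y=0$ and keeps both rates at most $\delta$.

**Example 2: The synthetic model of [22].** In Experiment 1 of [22], the classifier $x\oplus z\oplus w\oplus d$ outputs $Y$ flipped independently with probability $0.1$. It has accuracy 90% and is explainable by Thm. 4. For $y=0$, its rates are $ER^d=ER^i=0.8$ and $ER^s=0$. The explanation criterion of [22] permits only $X$ and $Z$, which give accuracy 82%.

## 7 Conclusions

Whether a disparity can be explained depends jointly on the classifier, the diagram and the data. We characterized this dependence by linear equations and used them to find the most accurate classifier whose exact fairness follows from the data. The results assume finite variables and a known diagram. Their complexity is measured in the size of the joint table, which is exponential in the number of variables. The noise assumption is needed for completeness and optimality, but not for the validity of a certificate. Continuous features and compactly represented distributions remain open.

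## A Proofs

By independence of detached sets, a monomial $\alpha$ with components $\alpha_1,\dots,\alpha_r$ satisfies

$$E_M[\alpha]=\prod_j E_M[\alpha_j]\tag{7}$$

in every compatible SCM. Write $m(M)=(E_M[\gamma])_{\gamma\text{ connected}}$.

### A.1 Proofs of Theorems 1-2

We need three lemmas.

**Lemma 1.** *A pivot $\pi$ with support $S$ determines $I_\pi$. Moreover, $I_\pi-s_\pi\pi$ is a combination of free monomials with support $S$ and monomials with support strictly inside $S$. All of these use only slots of $\pi$.*

*Proof.* The query $I_{S,\mathbf v}$ depends only on the values of $\mathbf v$ on $S$ and on the parents of members of $S$. The slots of $\pi$ record the values of all these parents. Each remaining member of $S$ is a head. Its value is nonzero and is recorded by its indicator in $\pi$. Thus $\pi$ determines $I_\pi$.

Expand $I_\pi$ by Eq. 4. The coefficient of $\pi$ is $(-1)^j$, where $j$ counts the zeros of $\mathbf v$ on $S$. Any monomial in the expansion with support $S$ has the same slots and head values as $\pi$. If it is a pivot, the previous paragraph shows that it equals $\pi$. Otherwise it is free, because $S$ is connected. ∎

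**Lemma 2.** *If two compatible SCMs agree on $E[I_\pi]$ for every pivot $\pi$, they induce the same observed distribution.*

*Proof.* We show that they agree on $Q[T](\mathbf v)$ for every reachable $T$. We use induction on $|T|$, and then on the number of heads of $T$ at which $\mathbf v$ is zero. The empty set is trivial. If $T$ is disconnected, $Q[T]$ is the product of the factors of its c-components, which are smaller reachable sets.

Let $T$ be connected. If no head is zero, then $I_{T,\mathbf v}=I_\pi$ for a pivot $\pi$. Otherwise choose a head $H$ with $v_H=0$. Since $H$ has no child in $T$,

$$Q[T](\mathbf v)=Q[T\setminus H](\mathbf v)-\sum_{a\ne0}Q[T](\mathbf v\text{ with }v_H=a).$$

The induction hypothesis covers every term on the right. Taking $T=\mathbf V$ completes the proof. ∎

**Lemma 3.** *For every compatible $M$ and $0<\lambda\le1$, the vector $m(M^\lambda)$ is an interior point of $\{m(M'):M'\text{ compatible with }G\}$.*

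*Proof.* We construct a family of SCMs with one parameter $t_\gamma$ for each connected monomial $\gamma$. For any monomial $\alpha$, write $\alpha_V$ for its factor at node $V$ and $|\alpha|$ for the size of its support.

*Directions.* Let $\rho_V$ be the uniform law on the response functions of $V$. The monomials with support contained in $\{V\}$ form a basis of the functions of $R_V$. Let $(\nu_a)$ be the dual basis of signed measures, so that $\int b\,d\nu_a=\mathbb 1\{a=b\}$. For $a\neq1$, the measure $\nu_a$ has total mass zero.

*Shared signs.* For each connected $\gamma$, choose a rooted spanning tree of bi-directed edges on its support $C$. Put a uniform random sign on each tree edge. All signs, over all $\gamma$, are independent of each other and of $M$. For $V\in C$, let $\sigma_{\gamma,V}$ be the product of the signs on the edges of this tree at $V$, an empty product being 1.

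A nonempty proper subset of $C$ contains exactly one endpoint of some tree edge, whereas $C$ contains both endpoints of each. Hence, for nonempty $B\subseteq C$,

$$E\prod_{V\in B}\sigma_{\gamma,V}=\mathbb 1\{B=C\}.\tag{8}$$

*The models.* Fix a small $\kappa>0$. Put $t_{\gamma,V}=t_\gamma$ if $V$ is the root of the tree of $\gamma$, and $t_{\gamma,V}=\kappa$ otherwise. In the model $M_t$, each node $V$ independently keeps its response $R'_V$ from $M$ with probability $1-\lambda$. Otherwise it uses private randomness to draw a response from

$$\rho_V+\sum_{\gamma:\,V\in\operatorname{supp}\gamma}t_{\gamma,V}\,\sigma_{\gamma,V}\,\nu_{\gamma_V}.$$

This measure has mass one, and it is positive when $\kappa$ and $t$ are small enough. Each sign is read only by the endpoints of a bi-directed edge, so $M_t$ is compatible with $G$.

*Their moments.* Conditioning on $R'$ and the signs gives

$$E_{M_t}[\alpha]=E\prod_{V\in\operatorname{supp}\alpha}\Big[(1-\lambda)\alpha_V(R'_V)+\lambda\!\int\!\alpha_V\,d\rho_V+\lambda\!\!\sum_{\gamma:\,\gamma_V=\alpha_V}\!\!t_{\gamma,V}\sigma_{\gamma,V}\Big].$$

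Expand this product, keeping the first two summands of each factor together. By Eq. 8, a term survives only if each $\gamma$ selected at some node is selected at every node of its support. Such a $\gamma$ must be the restriction of $\alpha$ to a connected set of nodes. Therefore

$$E_{M_t}[\alpha]=\sum_\Gamma E_{M^\lambda}[\alpha_{-\Gamma}]\prod_{\gamma\in\Gamma}\lambda^{|\gamma|}\kappa^{|\gamma|-1}t_\gamma .$$

Here $\Gamma$ ranges over collections of such restrictions with disjoint supports, and $\alpha_{-\Gamma}$ is the restriction of $\alpha$ to the remaining nodes.

At $t=0$, this gives $m(M_0)=m(M^\lambda)$. For connected $\alpha$, the right side equals $\lambda^{|\alpha|}\kappa^{|\alpha|-1}t_\alpha$ plus a polynomial in parameters with strictly smaller supports. Ordered by support size, the Jacobian of $t\mapsto m(M_t)$ is therefore triangular with nonzero diagonal. The inverse function theorem completes the proof. ∎

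*Proof of Theorem 1.* By Eq. 7, $E_M[I_\pi]$ is a polynomial $\theta_\pi(m)$ in $m=m(M)$. By Lem. 1,

$$\theta_\pi(m)=s_\pi m_\pi+\text{a polynomial in free moments and moments of smaller support}.$$

Consider the map

$$\Phi(m)=\big((\theta_\pi(m))_\pi,\ (m_\gamma)_{\gamma\in\mathcal F}\big).$$

Solving for the pivot moments in order of increasing support size gives a polynomial inverse. Thus $\Phi$ is a homeomorphism.

Let $M^\lambda$ induce $P$, and write $\Phi(m(M^\lambda))=(q,\eta^0)$, where $q=(q_\pi)_\pi$. By Lem. 3, every point near $(q,\eta^0)$ equals $\Phi(m(M'))$ for some compatible $M'$. In particular, this holds for $(q,\eta)$ whenever $\eta$ is near $\eta^0$. By Lem. 2, the corresponding $M'$ induces $P$. Its free moments are $\eta$. ∎

*Proof of Theorem 2.* Order monomials first by support size and then by number of pivot components. By Lem. 1, Step 2 of Alg. 1 replaces a monomial by strictly earlier ones. Hence the algorithm terminates. Each monomial has a fixed replacement, so the output is linear in $\varphi$.

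(1) In Step 2, the support of $\beta$ is detached from that of $\pi$. So $\varphi-\sum_\alpha c_\alpha\alpha$ is a combination of the queries in Eq. 3. It follows that $E_M[\varphi]=\sum_\alpha c_\alpha E_M[\alpha]$ on $\mathcal M(P)$. The bound holds because $0\le\alpha\le1$.

(2) The same observation shows that (b) implies (c), and Eq. 3 shows that (c) implies (a). Assume (a), and put $\eta_\gamma=E_M[\gamma]$. By Eq. 7,

$$E_M[\varphi]=\sum_{\alpha\text{ standard}}c_\alpha\prod_{\gamma\text{ a component of }\alpha}\eta_\gamma .$$

By Thm. 1, this polynomial in $\eta$ is constant on a nonempty open set, so it is a constant polynomial. Distinct standard monomials have distinct sets of components, and therefore give distinct products of the $\eta_\gamma$. Hence (b) holds.

(3) There are $N^k$ choices of $k$ configurations. For each choice, there are at most $N^k$ ways to give each of their slots a nonzero value or omit it. So there are at most $N^{2k}$ $k$-world monomials. Step 2 introduces no new slots, so it stays within this family.

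Process the family in the above order and store each output. Each monomial is standard or is replaced by at most $N+1$ earlier ones. There are also at most $2^{|\mathbf V|}\le N$ reachable sets, so Eq. 1 takes $N^{O(1)}$ operations. The total is $N^{O(k)}$.

For fixed $G$ and $k$, both Eq. 1 and the replacements have bounded depth. Each level consists of sums of polynomially many terms, and of products or quotients of boundedly many. All bit lengths therefore remain polynomial. ∎

### A.2 Proofs of Theorems 3-4

*Proof of Theorem 3.* In Eq. 5, the first indicator says that the factual configuration is $(x_0,y,\mathbf a)$. The second says that $\mathbf A_{x_1,y}=\mathbf a'$. Hence $b_M=E_M[\varphi_f]$. By Eq. 2, $f$ is explainable exactly when $\varphi_f$ is identified at $P$. Apply Thm. 2 with $k=2$. ∎

*Proof of Theorem 4.* The blocks $(R_X,R_Z)$, $R_W$, $R_Y$ and $R_D$ are independent. Each slot of $W$, $Y$ or $D$ has the corresponding observed conditional law. Averaging over $R_Y$ and $R_D$ gives

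$$b_M=\sum_z\frac{P(x_0,z)}{P(x_0,y)}\,E_M\big[h_z(R_W(x_0,z))\,g_z(R_W(x_1,z))\big].\tag{9}$$

If $h_z$ or $g_z$ is constant, the $z$-th term depends only on observed laws. This proves sufficiency.

Conversely, suppose $h_z(w_1)\ne h_z(w_2)$ and $g_z(w_3)\ne g_z(w_4)$. Every coupling of the two slots $(x_0,z)$ and $(x_1,z)$ of $W$ with the observed marginals occurs in $\mathcal M(P)$, with the other slots drawn independently. Start with the product coupling, which is positive. Add a small mass $t>0$ at $(w_1,w_3)$ and $(w_2,w_4)$, and subtract it at $(w_1,w_4)$ and $(w_2,w_3)$. The marginals are unchanged. The $z$-th expectation in Eq. 9 changes by

$$t\,(h_z(w_1)-h_z(w_2))\,(g_z(w_3)-g_z(w_4))\ne0,$$

and the other terms do not change. ∎

### A.3 Proofs of Theorems 5-6 and Proposition 1

*Proof of Theorem 5.* The size and running time follow from Thm. 2(3). By Thm. 2(1), every feasible $f$ has $b_M=c_1(f)$ throughout $\mathcal M(P)$, so it is explainable and certified. The classifier $f=0$ is feasible, so an optimum exists.

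If $P$ is noisy, Thm. 3 shows that every explainable certified classifier is feasible. If $\epsilon_i=0$ or $\epsilon_s=0$, certification forces $b_M=a_1$ or $b_M=a_2$, respectively, throughout $\mathcal M(P)$. Every certified classifier is then explainable. ∎

*Proof of Theorem 6.* We reduce from the NP-complete problem of deciding whether a graph with $e$ edges has a cut with at least $K$ edges [8]. We may assume $K>e/2$, since a cut with at least $e/2$ edges always exists. Let $K^*$ be the maximum cut size, and put

$$\epsilon=\min(\epsilon_i,\epsilon_s),\qquad p=\frac{2\epsilon e}{K-1/2}\in(0,1),\qquad\delta=\frac p{10e}.$$

Define $P$ as follows.

- $X$ is a fair bit.
- Independently, $Z$ is a pair of vertices. It equals each edge, in a fixed orientation, with probability $p/e$. With probability $1-p$, it equals $(i_0,i_0)$ for a fixed vertex $i_0$.
- Given $Z=(i,j)$, the variable $L$ equals $i$ under $x_0$ and $j$ under $x_1$. With probability $\delta$, it is replaced by a uniform vertex.
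- Given any value of $L$, the variable $W$ is a fair bit.
- $Y$ is $W$ flipped with probability $1/4$.

The table is positive and has polynomial size. It is noisy because $G$ has no bi-directed edges. The only classifier with error at most $1/4$ is $f=w$, so the two decision problems coincide on these instances.

Take $y=0$. For $f=w$, we have $a_0=a_1=a_2=1/4$. For $M\in\mathcal M(P)$, put $W_j=R_W(L_{x_j})$ and $u_M=P_M(W_0\ne W_1)$. Both $W_0$ and $W_1$ are fair bits, so

$$b_M=2E_M\big[W_1\big(\tfrac34-\tfrac12W_0\big)\big]=\tfrac14+\tfrac12u_M.$$

Thus $ER^d=0$ and $|ER^i|=|ER^s|=u_M/2$.

In every such model, $(L_{x_0},L_{x_1})=Z$ with probability at least $1-2\delta$. Also, $R_W$ is a random cut of the graph, independent of $Z$. Hence $u_M\le pK^*/e+2\delta$. Conversely, let $R_W$ be a maximum cut or its complement with equal probability. This is consistent with $P$ and gives $u_M\ge pK^*/e-2\delta$.

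Now $2\epsilon=p(K-1/2)/e$ and $2\delta=p/(5e)$. Therefore $\sup_M u_M\le2\epsilon$ if and only if $K^*<K$. So $f$ is certified exactly when the required cut does not exist. ∎

*Proof of Proposition 1.* Fix one derivation of each $q_\pi$ from Eq. 1. The coefficients of the risk, of $a_0,a_1,a_2$ and of the forms $c_\alpha$ are then rational functions of the table, smooth near the positive table $P$. Their empirical errors are $O_P(n^{-1/2})$. So, with probability tending to one, all these forms are estimated within $r_n/2$, uniformly over $0\le f\le1$.

On this event, the population optimum is feasible for the relaxed empirical program. This gives the risk bound. The empirical solution satisfies the population constraints up to $2r_n$. By Thm. 2(1), it has $|b_M-c_1(f)|\le2N^4r_n$ for every $M\in\mathcal M(P)$. Eq. 2 now gives the bound on the three rates. ∎

## B Connections with Graph Uncertainty

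Our uncertainty is over all SCMs on a given diagram. Valério et al. [7] instead assess counterfactual fairness across several candidate diagrams. The two settings combine directly. Suppose $P$ is noisy for each diagram in a finite list. Imposing the constraints of Alg. 2 for all of them, with zero tolerances, yields the most accurate classifier certified under every diagram in the list.
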